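\documentclass{svjour3}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}

\title{Cutting plane algorithms for random nonlinear binary problems:
logarithmic convergence and a dimension threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The tangent cutting plane method solves some nonlinear binary problems with thousands of variables in about ten iterations, while its general iteration bounds are exponential. We explain this behaviour and determine where it ends. For random smooth concave problems with a cardinality constraint, the method terminates exactly in $O(\log n)$ iterations whenever a curvature-to-noise parameter is bounded, regardless of the rank of the objective. For the problem of selecting a most diverse constant fraction of $n$ random points in dimension $s\le n$, it takes $\exp(O(\sqrt s))\log n$ iterations, and every choice of tangent planes needs $\exp(\Omega(\sqrt s))$ cuts. The iteration count is therefore polynomial precisely when $s=O(\log^2n)$. For squared distances, cutting each coordinate separately removes this barrier.
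\end{abstract}

\section{Introduction}

The subject of this paper is the binary maximization problem
\begin{align}
\tag{NP}\label{NP}\max\quad& f(x)\\
\notag\text{s.t.}\quad& x_1+\cdots+x_n=m,\\
\notag& x\in\{0,1\}^n,
\end{align}
where $1\le m<n$ and the differentiable function $f$ is concave along the constraint hyperplane. A leading example is the \emph{max-sum diversity problem}, in which points $v_1,\ldots,v_n\in\R^s$, an exponent $\alpha\in[1,2]$ and a vector $q\in\R^n$ define
\begin{equation}\label{div}
f(x)=\tfrac12\sum_{i,j=1}^n\norm{v_i-v_j}^\alpha x_ix_j+\ang{q,x}.
\end{equation}
The \emph{cutting plane method} replaces $f$ by the minimum of finitely many tangent planes, solves the resulting binary linear problem, and adds the tangent plane at its solution. It descends from Kelley's method \cite{Kelley}, and is known in mixed integer programming through \emph{outer approximation} \cite{DG} and the \emph{extended cutting plane method} \cite{WP}. Hijazi, Bonami and Ouorou \cite{HBO} showed that schemes of this kind can need $2^n$ cuts.

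Bui, Lin and Loxton \cite{BLL} set out to go beyond finite convergence and count iterations. They proved that at most $2^{n-N}$ iterations can have a ratio of suboptimality to gradient norm above $\sqrt N$. Their experiments point to something far stronger. For \eqref{div} with $\alpha=2$, $s\le10$ and uniformly random points, they report averages of 7 to 15 iterations (with a cap of 20) as $n$ ranges from 100 to 2000. Spiers, Bui and Loxton found the method equally effective for $\alpha=1$ \cite{SBL1}. They later observed that the problem becomes much harder when $s$ grows with $n$ fixed, and proposed partitioning the coordinates as a remedy \cite{SBL2}. Other ways to strengthen the cuts are tested in \cite{BD}. As far as we know, neither the insensitivity to $n$ nor the sensitivity to $s$ has been explained by a theorem.

Two lines of work come closest. Pirani \cite{Pirani} bounds the number of tangent cuts needed for accuracy $\eps$ by $O(\eps^{-d/2})$ when the curvature has rank $d$. For $\alpha=1$, however, the rank is $n-1$ even for points in the plane. Dey, Dubey and Molinaro \cite{DDM} and Borst et al.\ \cite{BDHT} prove polynomial bounds for branch-and-bound on random binary \emph{linear} problems. Dey, Molinaro and Xu \cite{DMX} extend this to branch-and-price, and ask for a comparable analysis of the related Benders-type cutting methods.

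Our main result concerns the distribution used in \cite{BLL}. Let the points be uniform in a cube of dimension $s\le n$, and let $m/n$ be bounded away from $0$ and $1$. For every $\delta>0$ there are $c,C>0$ such that, with probability at least $1-\delta$, the number $T$ of iterations to \emph{exact} termination satisfies
\begin{equation}\label{main}
\exp(c\sqrt s)\le T\le\exp(C\sqrt s)\log n .
\end{equation}
The upper bound holds for all $s\ge2$ and the lower bound for all large $s$. Both hold for every $\alpha\in[1,2]$, every starting point and every rule for breaking ties. The upper bound needs only independent points with bounded densities, and comes from a theorem on general smooth concave objectives. The lower bound applies to every family of tangent planes, so it cannot be avoided by choosing better points at which to cut. Throughout, we count iterations, as in \cite{BLL}. We do not bound the time spent on each binary linear problem, and we do not optimize constants.

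Several ingredients are borrowed. Bounding an iteration count by packing near-optimal sets at each scale is standard in global optimization \cite{Munos}, and separation of the iterates is used in both \cite{BLL} and \cite{Pirani}. Counting binary points by their reduced costs follows \cite{DDM,BDHT}. The last step of the lower bound is a probabilistic version of the example in \cite{HBO}. The main new steps are a packing estimate that does not involve the rank, and a proof that a random instance contains an approximate copy of that example on about $\sqrt s$ variables.

Section~\ref{Basic} states the algorithm and two facts about the continuous relaxation. Section~\ref{Conv} proves the general iteration bounds. Section~\ref{App} proves \eqref{main}, with the upper bound in Subsection~\ref{Upper} and the lower bound in Subsection~\ref{Lower}. Section~\ref{QKP} returns to squared distances. There we prove that coordinate partitioning takes polynomially many iterations, and that neither the logarithm nor the randomness can be dropped from the upper bound.

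\section{Basic methodology}\label{Basic}

Write
$$H:=\Big\{x\in\R^n:\ \sum_ix_i=m\Big\},\qquad P:=H\cap[0,1]^n,\qquad X:=H\cap\{0,1\}^n,$$
and $f^*:=\max_Xf$. The tangent plane at $y$ is $h_f(x,y):=f(y)+\ang{\nabla f(y),x-y}$. Norms are Euclidean, $e_i$ is the $i$th unit vector, and $c,C$ denote positive constants that may change between occurrences. The following condition is assumed throughout.

\begin{condition}\label{con1}
There are $L>0$ and a matrix $A$ with columns $a_1,\ldots,a_n$ such that $\norm{a_i-a_j}^2\le L$ for all $i,j$, and
$$0\le h_f(x,y)-f(x)\le\norm{A(x-y)}^2,\quad\forall x,y\in H.$$
\end{condition}

Thus $L$ bounds the curvature along the exchange of two variables. The rank of $A$ is unrestricted. For Problem~\eqref{NP} and zero tolerance, the method of \cite{BLL} reads as follows.

\medskip
\begin{algorithm}[H]
Choose any $x^0\in X$ and set $k\leftarrow0$

\Repeat{$\theta^k\le\max_{1\le l\le k}f(x^l)$}{
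$k\leftarrow k+1$

Let $x^k$ maximize $\min_{0\le l<k}h_f(x,x^l)$ over $x\in X$, and let $\theta^k$ be the maximum
}
\caption{Cutting plane method for \eqref{NP}.}\label{Al}
\end{algorithm}
\medskip

Let $T$ be the final value of $k$. Since $\theta^k\ge f^*$, the best iterate at termination is optimal. A repeated iterate causes termination, so $x^0,\ldots,x^{T-1}$ are distinct. Moreover,
\begin{equation}\label{sep}
f^*-f(x^k)\le h_f(x^k,x^l)-f(x^k)\le\norm{A(x^k-x^l)}^2,\quad\forall l<k .
\end{equation}

Our analysis compares the iterates with the continuous relaxation. Let $\bx$ be the maximizer of $f$ over $P$ that has least norm, and put
$$\bar f:=f(\bx),\qquad\gamma:=\bar f-f^*,\qquad g:=\nabla f(\bx).$$
Sort the entries of $g$ in nonincreasing order, let $i_0$ be the index in position $m$, and put $\tau:=g_{i_0}$. Because $\bx$ maximizes $\ang{g,\cdot}$ over $P$, we have $\bx_i=1$ if $g_i>\tau$ and $\bx_i=0$ if $g_i<\tau$. Define the \emph{reduced costs} $r_i:=|g_i-\tau|$, and
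$$N(t):=|\{i:r_i\le t\}|,\qquad R(x):=\sum_ir_i|x_i-\bx_i| .$$
For $x\in P$ we have $R(x)=\ang{g,\bx-x}$, so Condition~\ref{con1} gives
\begin{equation}\label{loss}
R(x)\le\bar f-f(x)\le R(x)+\norm{A(x-\bx)}^2 .
\end{equation}

We first bound the integrality gap by pipage rounding \cite{AS}; see \cite{CEZ} for rounding of this kind in diversity problems.

\begin{proposition}\label{gap}
The integrality gap satisfies $\gamma\le LN(0)$.
\end{proposition}

\begin{proof}
At most $N(0)$ entries of $\bx$ are fractional. While fractional entries remain, there are at least two, say $i$ and $j$. Move along $e_i-e_j$ or $e_j-e_i$ until one of them is integral, choosing the direction at random so that the step has mean zero. After at most $N(0)$ steps we reach $x\in X$ with $R(x)=0$. The steps are martingale differences whose images under $A$ have squared norm at most $L$. Hence $\E\norm{A(x-\bx)}^2\le LN(0)$, and \eqref{loss} completes the proof.\qed
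\end{proof}

Next we examine the effect of deleting variables. For a set $I$ of $k\le n-m$ indices, let $x^I$ be the least-norm maximizer of $f$ over $\{x\in P:x_i=0,\ i\in I\}$, and let $g^I:=\nabla f(x^I)$. For $0\le l\le\min\{k,m-1\}$, let $\tau^I_l$ be the $(m-l)$th largest of the numbers $g^I_j$, $j\notin I$. Write $\osc(z):=\max_iz_i-\min_iz_i$. The proof below uses the exchange argument familiar from proximity theorems \cite{CGST}.

\begin{lemma}\label{stab}
We have $\osc(g-g^I)\le2kL$. If $i_0\notin I$, then for some $l$,
\begin{equation}\label{shift}
|(g_j-\tau)-(g^I_j-\tau^I_l)|\le2kL,\quad j=1,\ldots,n.
\end{equation}
\end{lemma}

\begin{proof}
Put $\omega:=\osc(g-g^I)$, and choose $e=e_i-e_j$ with $\ang{g-g^I,e}=\omega$. By Condition~\ref{con1},
$$h_f(\bx+te,\bx)-t^2L\le f(\bx+te)\le h_f(\bx+te,x^I).$$
Taking $t=\omega/(2L)$ gives $h_f(\bx,x^I)-f(\bx)\ge\omega^2/(4L)$. The same holds with $\bx$ and $x^I$ interchanged. Adding the two inequalities, with $d:=\bx-x^I$, yields
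\begin{equation}\label{coco}
\omega^2/(2L)\le\ang{g^I-g,d}.
\end{equation}
Write $d$ as a nonnegative combination of vectors $e_i-e_j$ with $d_i>0>d_j$. Here $j\notin I$, since $d\ge0$ on $I$. Let $d'$ collect the terms with $i\in I$; their total weight is at most $k$. The remainder $d'':=d-d'$ vanishes on $I$, and both $x^I+d''$ and $\bx-d''$ belong to $P$. Optimality gives $\ang{g^I,d''}\le0\le\ang{g,d''}$. The right side of \eqref{coco} is therefore at most $\ang{g^I-g,d'}\le k\omega$, so $\omega\le2kL$.

If $i_0\notin I$, then $\tau$ is the $(m-l)$th largest of the $g_j$, $j\notin I$, for some admissible $l$. All entries of $g-g^I$ lie in an interval of length $2kL$. By monotonicity of order statistics, $\tau-\tau^I_l$ lies in the same interval.\qed
\end{proof}

\section{Convergence results}\label{Conv}

\subsection{Convergence rate}

We show that Algorithm~\ref{Al} is fast whenever $N(t)$ grows at most linearly. We use Sudakov's inequality \cite[Theorem 7.4.1]{Ver}: if $u_1,\ldots,u_M$ have pairwise distances at least $\eps$ and $\xi$ is a standard Gaussian vector, then $\eps\sqrt{\log M}\le C\,\E\max_j\ang{\xi,u_j}$.

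\begin{theorem}\label{det}
Suppose that $\kappa,b\ge1$ and $N(t)\le\kappa(t/L+b)$ for all $t\ge0$. Then every run of Algorithm~\ref{Al} satisfies
$$T\le e^{C\kappa}\log n+e^{C\kappa b},$$
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Scale $f$ so that $L=1$. Translate the columns of $A$ so that $a_1=0$; this preserves Condition~\ref{con1} and gives $\norm{a_i}\le1$. By Proposition~\ref{gap}, $\gamma\le\kappa b$. We group $x^1,\ldots,x^{T-1}$ by their \emph{loss} $\bar f-f(x^k)$.

{\bf Case 1.} The loss is at most $2\kappa b$. We have
$$\sum_{x\in\{0,1\}^n}e^{-R(x)}=\prod_i(1+e^{-r_i})\le\exp\Big(\int_0^\infty N(t)e^{-t}dt\Big)\le e^{\kappa(1+b)}.$$
By \eqref{loss}, at most $e^{4\kappa b}$ iterates fall under this case.

{\bf Case 2.} The loss lies in $(G,2G]$, where $G=2^j\kappa b$ and $j\ge1$. Suppose there are $M\ge1$ such iterates. Each has $f^*-f(x^k)\ge G/2$. By \eqref{sep}, their images under $A$ have pairwise distances at least $\sqrt{G/2}$. Also $G/2\le\norm{A(x^k-x^0)}^2\le m^2$, so $j\le1+2\log_2n$.

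Each such iterate $x$ satisfies $R(x)\le2G$ and $|x_i-\bx_i|\le1$. Hence, for $\lambda>0$,
$$\ang{\xi,A(x-\bx)}\le2\lambda G+\sum_i\big(|\ang{\xi,a_i}|-\lambda r_i\big)_+ .$$
If $Z$ is a standard normal variable, the expectation of the last sum is at most
$$\E\sum_i(|Z|-\lambda r_i)_+=\E\int_0^{|Z|}N(t/\lambda)\,dt\le\frac{\kappa}{2\lambda}+\kappa b .$$
Choose $\lambda=\frac12\sqrt{\kappa/G}$. Sudakov's inequality gives
$$\log M\le\frac CG\big(2\sqrt{\kappa G}+\kappa b\big)^2\le C\kappa(1+2^{-j}b).$$
So $M\le e^{C\kappa}$ when $2^j\ge b$. There are fewer than $b$ other values of $j$, and for those $M\le e^{C\kappa b}$. Summing over both cases proves the theorem.\qed
\end{proof}

\subsection{Random instances}

Now let $f$ be determined by $n$ independent random \emph{items}, one for each variable, and let Condition~\ref{con1} hold with a deterministic $L$. In \eqref{div}, item $i$ is the pair $(v_i,q_i)$. Call $x\in P$ \emph{$\rho$-regular} if, with $x$ and the items in its support held fixed, $\nabla f(x)_i$ has a density bounded by $\rho$ for every $i$ outside the support.

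\begin{condition}\label{con2}
For $x\in P$, the value $f(x)$ depends only on $x$ and the items in its support, and $\nabla f(x)_i$ depends only on these and item $i$. Furthermore, there are $\rho>0$ and an event $\mathcal E$ on which every $x\in P$ is $\rho$-regular.
\end{condition}

The parameter that governs convergence is
\begin{equation}\label{kappa}
\kappa:=\max\{\rho nL,\ n/(n-m)\}.
\end{equation}
The reduced costs are dependent, because $\bx$ depends on every item. Lemma~\ref{stab} restores independence for $k$ of them at a time.

\begin{proposition}\label{margin}
Suppose Condition~\ref{con2} holds, and let $b\ge1$ be an integer. With probability at least $\PP(\mathcal E)-2^{1-b}$,
$$N(t)\le25\kappa(t/L+b),\quad\forall t\ge0 .$$
\end{proposition}

\begin{proof}
It suffices to show that $\PP(\mathcal E,\ N(kL)>25\kappa k)\le2^{-k}$ for every integer $k\ge1$. We can then sum over $k\ge b$ and use $k=\max\{b,\lceil t/L\rceil\}$. For $k>n-m$ the event is empty, since $n\le\kappa k$.

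Let $k\le n-m$, and let $W$ count the $k$-subsets of $\{i\ne i_0:r_i\le kL\}$. If $I$ is such a subset, then \eqref{shift} provides $l$ with $|g^I_i-\tau^I_l|\le3kL$ for all $i\in I$. Condition on the items outside $I$. They determine $x^I$, the numbers $\tau^I_l$, and whether $x^I$ is $\rho$-regular. If it is, then the $g^I_i$, $i\in I$, are independent with densities at most $\rho$. Therefore
$$\E[W\mathbf 1_{\mathcal E}]\le\binom nk(k+1)(6kL\rho)^k\le(k+1)\frac{(6\kappa k)^k}{k!}.$$
If $N(kL)>25\kappa k$, then $W\ge(24\kappa k)^k/k!$. Markov's inequality gives the bound $(k+1)4^{-k}\le2^{-k}$.\qed
\end{proof}

Combining Proposition~\ref{margin} with Theorem~\ref{det} proves the general iteration bound.

\begin{theorem}\label{gen}
Suppose Condition~\ref{con2} holds, and let $b\ge1$ be an integer. With probability at least $\PP(\mathcal E)-2^{1-b}$, every run of Algorithm~\ref{Al} satisfies $T\le e^{C\kappa}\log n+e^{C\kappa b}$, where $\kappa$ is given by \eqref{kappa} and $C$ is an absolute constant.
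\end{theorem}

\begin{corollary}\label{linear}
Let $f(x)=f_0(x)+\ang{q,x}$, where $f_0$ is any deterministic function satisfying Condition~\ref{con1} and the $q_i$ are independent with densities at most $\rho$. If $\kappa$ stays bounded as $n\to\infty$, then $T=O(\log n)$ with probability tending to one.
\end{corollary}

\begin{proof}
Condition~\ref{con2} holds with items $q_i$ and $\PP(\mathcal E)=1$. Take $b=\lceil c\log\log n\rceil$ with $c$ small.\qed
\end{proof}

\begin{remark}
Corollary~\ref{linear} covers $f_0(x)=-\norm{Bx-y}^2/n$ for any matrix $B$ with columns of bounded norm, when $\rho$ and $n/(n-m)$ are bounded. In this scaling the quadratic part can vary by order $n$ over $X$, just as the random part does.
\end{remark}

\section{Applying Algorithm~\ref{Al} to diversity problems}\label{App}

From now on $f$ is given by \eqref{div}, with points in $\Omega:=[-\frac12,\frac12]^s$. Fix $\alpha\in[1,2]$ and $p\in(0,\frac12)$, and assume that
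$$2\le s\le n,\qquad pn\le m\le(1-p)n .$$
We consider two models.
\begin{enumerate}
\item[1.] In the \emph{bounded density model}, the $v_i$ are independent with densities at most a fixed $\phi$, and $q$ is arbitrary and deterministic.
\item[2.] In the \emph{uniform model}, the $v_i$ are uniform on $\Omega$, the $q_i$ have a common law on $[0,1]$, and all are independent.
\end{enumerate}
Conditioning on $q$ reduces the second model to the first. The test instances of \cite{BLL} follow the second model after translation and scaling. Constants may now depend on $\alpha$, $p$ and $\phi$, but never on $n$ or $s$.

By Schoenberg's theorem \cite{Sch}, there are vectors $a_i$ with $\norm{a_i-a_j}^2=\norm{v_i-v_j}^\alpha$. For $x,y\in H$ and $d=x-y$,
\begin{equation}\label{exact}
h_f(x,y)-f(x)=-\tfrac12\sum_{i,j}\norm{v_i-v_j}^\alpha d_id_j=\norm{Ad}^2 .
\end{equation}
So Condition~\ref{con1} holds with $L:=s^{\alpha/2}$, and the second inequality in \eqref{loss} is an equality. Also
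$$\nabla f(x)_i=U_x(v_i)+q_i,\qquad U_x(v):=\sum_jx_j\norm{v-v_j}^\alpha .$$

\subsection{Sufficient conditions for Condition~\ref{con2}}\label{Upper}

Call a continuous function $\Psi$ on $\Omega$ \emph{$\mu$-convex} if $\Psi(v)-\mu\norm v^2$ is convex. The next lemma is the source of the square root in \eqref{main}.

\begin{lemma}\label{anti}
Let $s\ge2$ and $\mu>0$, let $\Psi$ be $\mu$-convex, and let $v$ be uniform on $\Omega$. Then $\Psi(v)$ has a density bounded by $C/(\mu\sqrt s)$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $v_0$ minimize $\Psi$ on $\Omega$. For $t\ge\Psi(v_0)$, put $K_t:=\{v\in\Omega:\Psi(v)\le t\}$ and $F(t):=\operatorname{vol}K_t$. For a unit vector $e$, let $D_t(e):=\max\{r:v_0+re\in K_t\}$. The function $r\mapsto\Psi(v_0+re)-\mu r^2$ is convex with nonnegative right derivative at $0$, so it is nondecreasing. Hence
$$D_{t'}(e)^2\le D_t(e)^2+(t'-t)/\mu,\quad\forall t'>t .$$
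We have $F(t)=V_s\,\E D_t(e)^s$, where $e$ is uniform on the sphere and the volume $V_s$ of the unit ball satisfies $V_s^{2/s}\le C/s$. By Minkowski's inequality with exponent $s/2$, the function $F^{2/s}$ is Lipschitz with constant $C/(s\mu)$. Since $F(\Psi(v_0))=0$, a density exists, and almost everywhere
$$F'\le CF^{1-2/s}/\mu .$$
This proves the lemma for bounded $s$. For $s\ge4$, it also gives the required bound wherever $F\le1/s$.

Now let $s$ be large and $F(t)>1/s$. Obtain $v'$ from $v$ by resampling each coordinate independently with probability $\eta:=s^{-1/2}$. Given the set of retained coordinates and their values, $v$ and $v'$ are independent and identically distributed. By Jensen's inequality, both lie in $K_t$ with probability at least $F(t)^2$.

The variable $\norm{v-v'}^2$ is a sum of independent terms in $[0,1]$ and has mean $\sqrt s/6$. It falls below $\sqrt s/12$ with probability at most $e^{-\sqrt s/48}\le F(t)^2/2$. By $\mu$-convexity, the midpoint of $v$ and $v'$ thus lies in $K_{t-h}$, where $h:=\mu\sqrt s/48$, with probability at least $F(t)^2/2$.

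The coordinates of the midpoint are independent with density $1+\eta(\psi-1)$, where $\psi$ is the triangular density on $[-\frac12,\frac12]$ and $\int\psi^2=\frac43$. The square of their joint density has integral $(1+\eta^2/3)^s\le e^{1/3}$. The Cauchy--Schwarz inequality now gives $F(t-h)\ge F(t)^4/6$. Finally, $\log F$ is concave by the Brunn--Minkowski inequality, so
$$F'(t)\le\frac{F(t)}h\log\frac{F(t)}{F(t-h)}\le\frac{F(t)}h\log\frac6{F(t)^3}\le\frac3h,$$
as required.\qed
\end{proof}

\begin{proposition}\label{regular}
In the bounded density model there is an event $\mathcal E$, of probability at least $1-Cse^{-cn}$, on which $U_x$ is $\mu$-convex for every $x\in P$, with $\mu=cnL/s$. Consequently, Condition~\ref{con2} holds with $\rho=C\sqrt s/(nL)$ and $\kappa\le C\sqrt s$.
\end{proposition}

\begin{proof}
Form $\lfloor s/2\rfloor$ disjoint pairs of coordinates, and put $w:=p/(24\phi)$. Let $\mathcal E$ be the event that, in each of the corresponding planes, every line has at most $m/2$ projected points within distance $w$. Inside the unit square, every strip of half-width $w$ lies in one of $O(w^{-2})$ fixed strips of half-width $2w$. A given point falls in such a strip with probability at most $6w\phi=p/4$. Hoeffding's inequality and a union bound give the estimate for $\PP(\mathcal E)$.

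Consider a line $\ell$ through $v\in\Omega$ with unit direction $e$, and let $y:=v-v_j\ne0$. The second derivative of $\norm{\cdot-v_j}^\alpha$ along $\ell$ at $v$ is
$$\alpha\norm y^{\alpha-4}\big(\norm y^2-(2-\alpha)\ang{y,e}^2\big)\ge Ls^{-2}\dist(v_j,\ell)^2 .$$
Terms with $v_j\in\ell$ are convex and can be discarded. On $\mathcal E$, summing over the coordinate planes gives $\sum_jx_j\dist(v_j,\ell)^2\ge\lfloor s/2\rfloor w^2m/2$. This proves $\mu$-convexity. Lemma~\ref{anti} then gives $\rho=C\phi/(\mu\sqrt s)$.\qed
\end{proof}

Theorem~\ref{gen} now yields the upper bound in \eqref{main}.

\begin{theorem}\label{upper}
Consider the bounded density model, and let $b\ge1$ be an integer. With probability at least $1-2^{1-b}-Cse^{-cn}$, every run of Algorithm~\ref{Al} satisfies
$$T\le e^{C\sqrt s}\log n+e^{Cb\sqrt s}.$$
In particular, for fixed $s$ we have $T=O(\log n)$ with probability tending to one.
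\end{theorem}

\subsection{A matching lower bound}\label{Lower}

In this subsection we use the uniform model. We take $s$ large, write $o(1)$ for quantities that tend to zero as $s\to\infty$ uniformly in $n\ge s$, and put $k:=\lceil s^{2/3}\rceil$.

The argument has three parts. We show that the variables with small reduced costs have well-conditioned columns, then that about $\sqrt s$ of them are substantially fractional, and finally that one cut can exclude only a small share of their roundings. A union bound over all index sets would introduce factors of $\log n$. Lemma~\ref{stab} lets us avoid these.

\begin{lemma}\label{rip}
There are constants $c_1\in(0,1]$ and $C_1$, depending only on $\alpha$, and an event $\mathcal G$ of probability $1-o(1)$ on which $N(3L)\le k/2$ and the following holds. If $I\subset\{i\ne i_0:r_i\le sL\}$, $|I|\le k$, and $\sum_id_i=0$, then
\begin{align}
\label{low}\norm{Ad}^2&\ge c_1L\sum_{i\in I}d_i^2&&\text{when $d$ is supported on }I\cup\{i_0\},\\
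\label{up}\norm{Ad}^2&\le C_1L\norm d^2&&\text{when $d$ is supported on }I.
\end{align}
\end{lemma}

\begin{proof}
Put $\nu_i:=\norm{v_i}^2$. Call $I$ \emph{typical for} $w\in\R^s$ if, for all $z\in\R^I$ and $t\in\R$,
\begin{equation}\label{typ}
\Big\|\sum_{i\in I}z_iv_i+tw\Big\|^2\ge\frac s{100}\norm z^2,\qquad
\Big\|\sum_{i\in I}z_iv_i\Big\|^2\le s\norm z^2,\qquad
\sum_{i\in I}\Big(\nu_i-\frac s{12}\Big)^2\le s^2 .
\end{equation}

{\bf Step 1.} Fix $w$ and $I$ with $1\le|I|\le k$. Let a prime denote deletion of the first two coordinates, and let $e\in\R^{s-2}$ be a unit vector whose span contains $w'$. With probability at least $1-e^{-cs}$, the singular values of the matrix $(v_i')_{i\in I}$ lie in $[\sqrt s/4,\sqrt s/2]$, and
$$\sum_{i\in I}\ang{v_i',e}^2\le\frac s{20},\qquad\sum_{i\in I}\Big(\norm{v_i'}^2-\frac{s-2}{12}\Big)^2\le\frac{s^2}4 .$$
Indeed, the singular values are within $C(\sqrt k+t)$ of $\sqrt{(s-2)/12}$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.6.1]{Ver}. By Hoeffding's inequality, $\E e^{cZ^2}\le2$ both for $Z=\ang{v_i',e}$ and for $Z=(\norm{v_i'}^2-\frac{s-2}{12})/\sqrt s$. So each displayed bound fails with probability at most $2^ke^{-cs}$. Since $k=o(s)$, these three properties imply \eqref{typ} for \emph{all} values of the first two coordinates.

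{\bf Step 2.} Apply Proposition~\ref{margin} with $b=\lceil\log s\rceil$. With probability $1-o(1)$, the event $\mathcal E$ occurs, $N(3L)\le k/2$, and $N(4kL)\le s^2$. Suppose this happens, but some set $I$ as in the statement is not typical for $v_{i_0}$. Take $l$ from \eqref{shift}, and put
$$J:=\{j\notin I:|g_j^I-\tau_l^I|\le2kL\}.$$
Then $i_0\in J$, $|J|\le N(4kL)\le s^2$, and $|g_i^I-\tau^I_l|\le2sL$ for all $i\in I$.

For fixed $I$ and $l$, condition on $q$ and on the items outside $I$. This fixes $J$, $\tau_l^I$ and $U_{x^I}$, and we may assume that $|J|\le s^2$ and that $U_{x^I}$ is $\mu$-convex. Now reveal $v_i'$ for $i\in I$. The properties in Step 1 fail for some $w=v_j$, $j\in J$, with probability at most $s^2e^{-cs}$. Then reveal the first two coordinates. By Lemma~\ref{anti} in dimension two, the independent events $|g_i^I-\tau^I_l|\le2sL$ each have probability at most $CsL/\mu\le Cs^2/n$. Summing over $I$ and $l$ gives at most
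$$\sum_{j=1}^k\binom nj(j+1)s^2e^{-cs}\Big(\frac{Cs^2}n\Big)^j\le e^{Ck\log s-cs}=o(1).$$
Let $\mathcal G$ be the event that $N(3L)\le k/2$ and every $I$ in the statement is typical for $v_{i_0}$.

{\bf Step 3.} We deduce \eqref{low} and \eqref{up} from \eqref{typ}. For $\alpha=2$ this is immediate, since $\norm{Ad}=\norm{\sum_id_iv_i}$. For $\alpha<2$, use the identity $r^\alpha=c_\alpha\int_0^\infty(1-e^{-tr^2})t^{-1-\alpha/2}dt$ in \eqref{exact}, and expand $e^{2t\ang{v_i,v_j}}$. This gives
$$\norm{Ad}^2=\frac{c_\alpha}2\int_0^\infty\sum_{l\ge0}B_l(t)\,\frac{dt}{t^{1+\alpha/2}},\qquad
B_l(t):=\frac{(2t)^l}{l!}\Big\|\sum_id_ie^{-t\nu_i}v_i^{\otimes l}\Big\|^2 .$$
For $i\in I$ we have $s/100\le\nu_i\le s/4$. When $1/s\le t\le2/s$, the first inequality in \eqref{typ} gives $B_1(t)\ge c\sum_{i\in I}d_i^2$. This proves \eqref{low}.

Let $d$ be supported on $I$. Applied coordinatewise, the second inequality in \eqref{typ} gives $\norm{\sum_iv_i\otimes y_i}^2\le s\sum_i\norm{y_i}^2$ for any vectors $y_i$. Since $s\le100\nu_i$, it follows that
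$$\sum_{l\ge1}B_l(t)\le100\sum_id_i^2(1-e^{-2t\nu_i}).$$
Since $\sum_id_i=0$, the third inequality in \eqref{typ} gives
$$B_0(t)=\Big(\sum_id_i\big(e^{-t\nu_i}-e^{-ts/12}\big)\Big)^2\le\norm d^2s^2t^2e^{-ts/50}.$$
Integrated against $t^{-1-\alpha/2}$, each of these bounds is at most $Cs^{\alpha/2}\norm d^2$. This proves \eqref{up}.\qed
\end{proof}

\begin{lemma}\label{frac}
Let $Y:=\dist(\bx,\Z^n)^2$. For each fixed $\eps>0$,
$$\PP(Y\le\eps\sqrt s)\le C\eps+o(1),$$
where $C$ does not depend on $\eps$.
\end{lemma}

\begin{proof}
Put $K:=\eps\sqrt s\ge1$ and $\eta:=c_1/4$. For an index $i$, let $\sigma_i:=g_i^{\{i\}}-\tau_0^{\{i\}}$. Call $i$ \emph{marginal} if
$$\eta L\le\sigma_i\le2\eta L\quad\text{and}\quad\dist(x^{\{i\}},\Z^n)^2\le K .$$
We bound the expected number of marginal indices from above and from below.

{\bf Step 1.} We claim that the number $W$ of marginal indices satisfies
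\begin{equation}\label{EW}
\E W\le CK+o(\sqrt s).
\end{equation}
Let $i$ be marginal. Abbreviate $x^{\{i\}},g^{\{i\}},\tau_0^{\{i\}}$ to $\tilde x,\tilde g,\tilde\tau$, and put $d:=\bx-\tilde x$. The $m$th largest entry of $\tilde g$ lies in $[\tilde\tau,\tilde\tau+\sigma_i]$, and $\sigma_i\le L/2$. Since $\osc(g-\tilde g)\le2L$,
$$|(g_j-\tau)-(\tilde g_j-\tilde\tau)|\le5L/2,\quad j=1,\ldots,n .$$
Hence $r_i\le3L$, which shows that $W\le N(3L)$. If $r_j>3L$, then $g_j-\tau$ and $\tilde g_j-\tilde\tau$ have the same sign, so $d_j=0$.

For $j\ne i$, optimality of $\tilde x$ gives $(\tilde g_j-\tilde\tau)d_j\le0$. By \eqref{exact},
$$\bar f-f(\tilde x)\le\sigma_i\bx_i-\norm{Ad}^2 .$$
The entries $\tilde x_j$ with $\tilde g_j=\tilde\tau$ sum to at least one. Moving mass $t=\sigma_i/(2L)$ from these entries to $i$ increases $f$ by at least $t\sigma_i-t^2L$. Therefore
$$\sigma_i^2/(4L)+\norm{Ad}^2\le\sigma_i\bx_i .$$
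This gives $\bx_i\ge\eta/4$. On $\mathcal G$, it combines with \eqref{low} to give $\sum_{j\ne i_0}d_j^2\le\bx_i/2$. If $i\ne i_0$, then $d_i=\bx_i$ occurs in this sum, so $\bx_i\le1/2$ and $\norm d\le2$.

Thus, on $\mathcal G$, each marginal index other than $i_0$ contributes at least $\eta^2/16$ to $Y$, and the existence of one such index forces $\sqrt Y\le\sqrt K+2$. So $W\le CK$ on $\mathcal G$. Propositions~\ref{margin} and \ref{regular} give $\E N(3L)^2\le Cs$. By the Cauchy--Schwarz inequality, the complement of $\mathcal G$ contributes $o(\sqrt s)$ to $\E W$. This proves \eqref{EW}.

{\bf Step 2.} Given the instance, let $\Psi:=U_{\bx}-\tau$, and let $F$ be the distribution function of $\Psi(v)$ for a new uniform point $v$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{bal}
F(-L)\ge p/4\quad\text{and}\quad1-F(L)\ge p/4 .
\end{equation}
Fix an integer $l$, and add $l$ independent items while keeping $m$. Rank all $n+l$ items by the gradient at the new relaxed optimum, breaking ties at random. By symmetry, the ranking is a uniform permutation.

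On $\mathcal E$, the function $F$ is $\rho$-Lipschitz, and $\rho L\le C\sqrt s/n=o(1)$. So $F(-L)<p/4$ implies $F(2lL)\le p/3$. In that case, with conditional probability at least $(1-p/3)^l$, all new points have $\Psi(v)>2lL$. Apply Lemma~\ref{stab} to the enlarged instance, with $I$ the set of new items. It shows that the new items then outrank every old item with $g_j\le\tau$, and hence all lie in the first $m+l$ positions. The latter event has probability at most $(1-p/2)^l$. Consequently,
$$\PP\big(\mathcal E,\ F(-L)<p/4\big)\le\Big(\frac{1-p/2}{1-p/3}\Big)^l$$
for large $s$. Similarly, if $\mathcal E$ occurs and $1-F(L)<p/4$, then all new points have $\Psi(v)<-(2l+1)L$ with conditional probability at least $(1-p/3)^l$. As $q_i\le L$, they then lie in the last $n+l-m$ positions, and the same estimate follows. Since $l$ is arbitrary, \eqref{bal} is proved.

{\bf Step 3.} The Cheeger inequality for the cube \cite{BH} states that $\E|\psi(v)-\psi(v')|\le C\,\E\norm{\nabla\psi(v)}$ for Lipschitz $\psi$ and independent uniform $v,v'$, with $C$ independent of $s$. The function $\Psi$ has Lipschitz constant at most $2mL/\sqrt s$. Taking $\psi$ to be its truncation to $[t,t']$, we obtain
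$$F(t')-F(t)\ge\frac{c\sqrt s}{nL}(t'-t)F(t)\big(1-F(t')\big).$$
Add one item, and take $t=\eta L-q_{n+1}$ and $t'=2\eta L-q_{n+1}$, both of which lie in $[-L,L]$. If $Y\le K$ and \eqref{bal} holds, then the new item is marginal in the enlarged instance with conditional probability at least $c\sqrt s/n$. The bound \eqref{EW} applies to that instance, with $p/2$ in place of $p$. By symmetry among its $n+1$ items,
$$c\sqrt s\,\big(\PP(Y\le K)-o(1)\big)\le CK+o(\sqrt s),$$
which is the assertion.\qed
\end{proof}

A \emph{certificate} is a finite family of affine functions, each at least $f$ on $P$, whose minimum is at most $f^*$ on $X$. The $T$ cuts present when Algorithm~\ref{Al} stops form a certificate. The definition also admits tangent planes at fractional points. It likewise admits tangent planes of the penalized functions $f(x)+\lambda\sum_ix_i(1-x_i)$, $\lambda\ge0$, used in \cite{BLL}.

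\begin{theorem}\label{lower}
Consider the uniform model. For every $\delta>0$ there are $c>0$ and $s_0$ such that, whenever $s_0\le s\le n$, with probability at least $1-\delta$ every certificate has at least $\exp(c\sqrt s)$ members.
\end{theorem}

\begin{proof}
By Lemmas~\ref{rip} and \ref{frac}, we can choose $\eps>0$ so that $\mathcal G$ occurs and $Y\ge\eps\sqrt s$ with probability at least $1-\delta$. Fix such an instance.

We first bound the integrality gap. Let $x\in X$ satisfy $R(x)\le\sqrt sL$. The support of $x-\bx$ contains at most $k/2$ indices with $r_i\le L$. It contains at most $\sqrt s$ further indices, and each of those has $r_i\le\sqrt sL$. So \eqref{low} gives $\norm{A(x-\bx)}^2\ge c_1L(Y-\frac14)$. Since $\bar f-f(x)=R(x)+\norm{A(x-\bx)}^2$ for every $x\in X$, we conclude that
\begin{equation}\label{biggap}
\gamma\ge c\sqrt sL .
\end{equation}

Next, every affine function $\ell\ge f$ on $P$ can be replaced by a tangent plane. Indeed, if $y$ minimizes $\ell-f$ over $P$, then first-order optimality gives $\ell\ge h_f(\cdot,y)$ on $P$.

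Let $S$ be the set of fractional indices of $\bx$, so that $2\le|S|\le k$. Let $\zeta\in\{0,1\}^n$ have independent entries with $\E\zeta=\bx$. When a sum of independent Bernoulli variables has an integer mean, that mean is a most likely value \cite{Darroch}. Hence $\PP(\zeta\in X)\ge1/(k+1)$.

Fix $y\in P$, and put $w:=A(y-\bx)$ and $u:=A(\zeta-\bx)$. If $\zeta\in X$, then $R(\zeta)=0$ and
$$h_f(\zeta,y)=\bar f-\norm u^2+\norm{u-w}^2=\bar f+\norm w^2-2\ang{u,w}.$$
Thus $h_f(\zeta,y)\le f^*$ requires $w\ne0$ and $\ang{u,e}\ge\sqrt\gamma$, where $e:=w/\norm w$.

Let $\beta_i$ be $\ang{a_i,e}$ minus the average of these numbers over $S':=S\setminus\{i_0\}$. For $\zeta\in X$ we have $\ang{u,e}=\sum_{i\in S}\beta_i(\zeta_i-\bx_i)$. By \eqref{up},
$$\sum_{i\in S'}\beta_i^2=\Big\langle\sum_{i\in S'}\beta_ia_i,e\Big\rangle\le\Big(C_1L\sum_{i\in S'}\beta_i^2\Big)^{1/2}.$$
Also $\beta_{i_0}^2\le L$, so $\sum_{i\in S}\beta_i^2\le(C_1+1)L$. Hoeffding's inequality and \eqref{biggap} give
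$$\PP\big(\zeta\in X,\ h_f(\zeta,y)\le f^*\big)\le\exp\Big(-\frac{2\gamma}{(C_1+1)L}\Big)\le e^{-c\sqrt s}.$$
For a certificate, these events cover $\{\zeta\in X\}$. It therefore has at least $e^{c\sqrt s}/(k+1)$ members, and decreasing $c$ finishes the proof.\qed
\end{proof}

Theorems~\ref{upper} and \ref{lower} together prove \eqref{main}; bounded values of $n$ are covered by $T\le2^n$. They also locate the threshold for polynomial convergence.

\begin{corollary}\label{threshold}
Consider the uniform model with $s=s(n)$, and fix $\delta>0$. If $s=O(\log^2n)$, then $T\le n^{O(1)}$ with probability at least $1-\delta$. If $s/\log^2n\to\infty$, then for every fixed $C$ we have $T>n^C$ with probability tending to one.
\end{corollary}

\section{Example: Quadratic Knapsack Problem}\label{QKP}

The quadratic knapsack instances of \cite{BLL} have $\alpha=2$. As shown there, their capacity constraint can be treated as an equality. With $u(x):=\sum_ix_iv_i$, the objective on $H$ is
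\begin{equation}\label{sq}
f(x)=\sum_{i=1}^n\big(m\norm{v_i}^2+q_i\big)x_i-\sum_{j=1}^su_j(x)^2 .
\end{equation}
Following \cite{HBO,SBL2}, we can approximate each square by its own tangent planes. Iteration $k$ then maximizes
\begin{equation}\label{split}
f(x)+\sum_{j=1}^s\min_{l<k}\big(u_j(x)-u_j(x^l)\big)^2
\end{equation}
over $X$, with the same stopping rule as before. The quadratic terms cancel, so this is again a linear problem in the binary variables, with $s$ new cuts per iteration. The next theorem shows that this change removes the barrier of Theorem~\ref{lower}.

\begin{theorem}\label{part}
Consider the bounded density model with $\alpha=2$. For every $\delta>0$ there is $C$ such that, with probability at least $1-\delta$, the method based on \eqref{split} terminates within $C(s^{3/2}\log n+s^2)$ iterations.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Let $\Delta$ be the difference in value between the best and second best points of $X$. We bound it by the isolation argument of \cite{BV}. For some $i$,
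$$\Delta=\Big|\max_{x\in X,\,x_i=1}f(x)-\max_{x\in X,\,x_i=0}f(x)\Big| .$$
As a function of $v_i$, the first maximum is $(m-1)$-convex and the second is constant. Lemma~\ref{anti} and a union bound give $\PP(\Delta\le t)\le Ct/\sqrt s$. Together with Propositions~\ref{gap}--\ref{regular}, this shows that $\Delta\ge c\sqrt s$ and $\gamma\le Cs^{3/2}$ with probability at least $1-\delta$.

Consider an iterate $x^k$, $k\ge1$, with $f^*-f(x^k)\in[G,2G)$. The maximum of \eqref{split} is at least $f^*$. So for some $j$, the number $u_j(x^k)$ is at distance at least $\sqrt{G/s}$ from every earlier $u_j(x^l)$. Moreover,
$$\norm{u(x^k)-u(\bx)}^2\le\bar f-f(x^k)\le2G+\gamma .$$
Counting separately for each $j$, there are at most $Cs^{3/2}(1+\sqrt{\gamma/G})$ such iterates. Since $f^*-f(x^k)\le\norm{u(x^k)-u(x^0)}^2\le m^2s$, only $O(\log n)$ of the values $G=\Delta,2\Delta,4\Delta,\ldots$ are needed. The total is at most $Cs^{3/2}(\log n+\sqrt{\gamma/\Delta})$, and $\gamma/\Delta\le Cs$. The unique optimal point is visited at most once before the last iteration.\qed
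\end{proof}

We close by showing that neither the logarithm nor the randomness can be removed from Theorem~\ref{upper}.

\begin{proposition}\label{logn}
Fix $s$, and consider the uniform model with $\alpha=2$ and $q=0$. Let $m=\lfloor n/(1+\beta)\rfloor$, where $\beta>0$ is a sufficiently small constant. With probability tending to one, there is a starting point from which $T\ge c\log n$.
\end{proposition}

\begin{proof}
Choose $\beta\le1/10$ smaller than the volume of a ball of radius $1/5$. Put $z(x):=u(x)/m$ and $z^k:=z(x^k)$, so that
$$h_f(x,y)=f(x)+m^2\norm{z(x)-z(y)}^2 .$$
Up to a constant independent of $i$, we have $\nabla f(y)_i=m\norm{v_i-z(y)}^2$. Hence every maximizer $y'$ of $h_f(\cdot,y)$ over $X$ omits $n-m$ points nearest to $z(y)$.

By the Vapnik--Chervonenkis uniform law of large numbers \cite[Section 8.3]{Ver}, with probability tending to one the number and the vector sum of the points in every ball are within $n^{0.6}$ of their expectations. If $\norm{z(y)}\le1/4$, the ball of omitted points then lies inside $\Omega$, and so
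$$z(y')=-\beta z(y)+O(n^{-0.4}).$$
If also $\norm{z(y)}\ge n^{-1/3}$, this gives
\begin{equation}\label{contract}
\tfrac\beta2\norm{z(y)}\le\norm{z(y')}\le\tfrac15\norm{z(y)} .
\end{equation}

Let $x^0$ select the $m$ points with the largest first coordinate, so that $\norm{z^0}\to\beta/(2+2\beta)$ in probability. Suppose that $\norm{z^{l+1}}\le\norm{z^l}/5$ for all $l<k$ and that $\norm{z^k}\ge n^{-1/3}$. Take $y=x^k$. By \eqref{contract}, $z^k$ is the nearest of $z^0,\ldots,z^k$ to $z(y')$, so the newest cut is the smallest at $y'$. Thus $\theta^{k+1}=\max_Xh_f(\cdot,x^k)$, and \eqref{contract} holds with $y'=x^{k+1}$.

Furthermore, $\theta^{k+1}>f^*$. Otherwise an optimal point $x^*$ would maximize $h_f(\cdot,x^k)$ and satisfy $z(x^*)=z^k$, contrary to \eqref{contract}. By induction, the algorithm continues until $\norm{z^k}<n^{-1/3}$. By the first inequality in \eqref{contract}, this takes at least $c\log n$ iterations.\qed
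\end{proof}

\begin{example}
Without randomness, $2^{\Omega(\sqrt n)}$ cuts can be necessary even for collinear points. Take binary variables $y_a,w_{ab},w'_{ab}$ for $0\le a,b<k$. List the expressions $y_a+y_b-2w_{ab}-w'_{ab}$ as $E_1,\ldots,E_{k^2}$, and put
$$u:=\sum_a2^ay_a+2^k\sum_l10^lE_l,\qquad f:=\sum_{a,b}2^{a+b}w_{ab}-u^2 .$$
Set $m:=k+2k^2$, and add $m$ variables that do not appear in $f$, so that every assignment extends to a point of $X$. After scaling, $f$ has the form \eqref{sq} for suitable $q$.

If some $E_l\ne0$, then $|u|\ge2^k$ and $f<0$. Otherwise $w_{ab}=y_ay_b$ for all $a,b$, and $f=0$. So $u$ takes $2^k$ different values at optimal points. The tangent plane at $x'$ exceeds $f(x)$ by $(u(x)-u(x'))^2$, and hence each of these values needs its own cut.
\end{example}

\begin{thebibliography}{99}
\bibitem{AS} A.~A. Ageev and M.~I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, \emph{J. Comb. Optim.} 8 (2004), 307--328.
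\bibitem{BV} R. Beier and B. V\"ocking, Typical properties of winners and losers in discrete optimization, \emph{SIAM J. Comput.} 35 (2006), 855--881.
\bibitem{BH} S.~G. Bobkov and C. Houdr\'e, Isoperimetric constants for product probability measures, \emph{Ann. Probab.} 25 (1997), 184--205.
\bibitem{BDHT} S. Borst, D. Dadush, S. Huiberts and S. Tiwari, On the integrality gap of binary integer programs with Gaussian data, \emph{Math. Program.} 197 (2023), 1221--1263.
\bibitem{BD} H.~T. Bui and A. De Marchi, Cutting plane methods with gradient-based heuristics, arXiv:2511.00520 (2025).
\bibitem{BLL} H.~T. Bui, Q. Lin and R. Loxton, Cutting plane algorithms for nonlinear binary optimization, arXiv preprint (March 2022). References are to this version; see also \emph{SIAM J. Optim.} 35 (2025), 1364--1392.
\bibitem{CEZ} A. Cevallos, F. Eisenbrand and R. Zenklusen, Max-sum diversity via convex programming, \emph{Proc. SoCG} (2016), arXiv:1511.07077.
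\bibitem{CGST} W. Cook, A.~M.~H. Gerards, A. Schrijver and \'E. Tardos, Sensitivity theorems in integer linear programming, \emph{Math. Program.} 34 (1986), 251--264.
\bibitem{Darroch} J.~N. Darroch, On the distribution of the number of successes in independent trials, \emph{Ann. Math. Statist.} 35 (1964), 1317--1321.
\bibitem{DDM} S.~S. Dey, Y. Dubey and M. Molinaro, Branch-and-bound solves random binary IPs in polytime, \emph{Proc. SODA} (2021), arXiv:2007.15192.
\bibitem{DMX} S.~S. Dey, M. Molinaro and J. Xu, Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs, arXiv:2604.23383 (2026).
\bibitem{DG} M.~A. Duran and I.~E. Grossmann, An outer-approximation algorithm for a class of mixed-integer nonlinear programs, \emph{Math. Program.} 36 (1986), 307--339.
\bibitem{HBO} H. Hijazi, P. Bonami and A. Ouorou, An outer-inner approximation for separable mixed-integer nonlinear programs, \emph{INFORMS J. Comput.} 26 (2014), 31--44.
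\bibitem{Kelley} J.~E. Kelley, The cutting-plane method for solving convex programs, \emph{J. Soc. Indust. Appl. Math.} 8 (1960), 703--712.
\bibitem{Munos} R. Munos, Optimistic optimization of a deterministic function without the knowledge of its smoothness, \emph{Adv. Neural Inf. Process. Syst.} 24 (2011).
\bibitem{Pirani} F.~M. Pirani, DC decompositions and cutting-plane approximation: geometry and complexity, arXiv:2609.28319 (2026).
\bibitem{Sch} I.~J. Schoenberg, Metric spaces and positive definite functions, \emph{Trans. Amer. Math. Soc.} 44 (1938), 522--536.
\bibitem{SBL1} S. Spiers, H.~T. Bui and R. Loxton, An exact cutting plane method for solving $p$-dispersion-sum problems, arXiv:2207.10879 (2022).
\bibitem{SBL2} S. Spiers, H.~T. Bui and R. Loxton, Coordinate partitioning for difficult Euclidean max-sum diversity problems, \emph{Oper. Res.} (2025), doi:10.1287/opre.2023.0612.
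\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{WP} T. Westerlund and F. Pettersson, An extended cutting plane method for solving convex MINLP problems, \emph{Comput. Chem. Eng.} 19 (1995), 131--136.
\end{thebibliography}
\end{document}
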